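# Which latent factor structures can linear entropy objectives select?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear CorEx rests on the fact that Gaussian factor models with one latent parent per observed variable are exactly the global minimizers of a linear combination of entropies. We determine how far this fact extends. Consider any family of bipartite graphs closed under relabeling and edge deletion. Its Gaussian factor models are the minimizers of such a combination if and only if the family is defined by a bound on the number of parents and a bound on the number of children. The construction uses a new family of information inequalities.

We then consider linear models with $m$ factors and the constraint "at most $d$ parents", where $1\le d<m$. It can be expressed for every $d$ if factors and noise are Gaussian, exactly for $d\le3$ if only the factors are Gaussian, and exactly for $d=1$ if only the noise is Gaussian. Here the non-Gaussian part ranges over all laws with finite variance and entropy. In the Gaussian case with $m\ge2d$, the number of entropy terms needed per observed variable lies between order $2^d\log m$ and order $d(2e)^d\log m$.

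## 1 Introduction

Learning the structure of a latent factor model means choosing among exponentially many graphs, and the likelihood alone cannot make the choice because it is invariant under rotations of the factors. Ver Steeg, Harutyunyan, Moyer and Galstyan [1] found an information-theoretic way around this. They proved that a Gaussian distribution is a *modular* factor model, in which each observed variable has at most one latent parent, exactly when the non-negative quantity

$$TC(X|Z)+TC(Z)+\sum_i TC(Z|X_i) \tag{1}$$

vanishes. One linear combination of entropies thus selects a whole union of graphical models. Their algorithm, linear CorEx, optimizes a surrogate for it.

Modularity is a strong assumption, and the experiments in [1] already go beyond it, with extra parents, correlated factors and non-Gaussian data. One would like an analogue of (1) for each of these settings, and for other priors such as forests or graphs with few edges.

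In this work we classify the priors that have such an analogue. For Gaussian factor models, and for families of graphs closed under relabeling and edge deletion, the answer is the degree bounds and nothing else. The failure for other priors can be complete. A linear entropy objective minimized by all forests is minimized by every factor model. So is an objective minimized by all one-parent models with correlated factors.

We also find the exact role of Gaussianity in linear models. With Gaussian factors and arbitrary additive noise of finite variance and entropy, a nontrivial bound of three parents can be expressed, but no larger one can. This threshold comes from the signs of the derivatives of entropy along the heat flow [2, 3]. With arbitrary such factors and Gaussian noise, one parent is already the limit. All our results concern global minimizers at the population level.

## 2 Characterizing structured models

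**Notation.** The observed variables are $X=(X_1,\dots,X_p)$, the latent ones are $Z=(Z_1,\dots,Z_m)$, and $V$ is the set of all $p+m$ variables. Logarithms are natural, $H$ is differential entropy, and $TC(Z)=\sum_jH(Z_j)-H(Z)$ is total correlation. A random vector is *regular* if it has a density, finite variance and finite entropy. Its subvectors are then regular too. Gaussians are always nondegenerate, and $G$ denotes an independent standard Gaussian.

We consider distributions of the form

$$X=\Lambda Z+N,\qquad Z \text{ and } N \text{ independent regular vectors.} \tag{2}$$

Every jointly Gaussian $(X,Z)$ has this form, and $\Lambda$ is determined by the distribution. We call (2) a *factor model* if $TC(X|Z)+TC(Z)=0$, that is, if all coordinates of $Z$ and $N$ are independent. Its *graph* joins $X_i$ to $Z_j$ when $\Lambda_{ij}\ne0$.

A *family* is a nonempty set of such bipartite graphs that is closed under deleting edges, permuting the observed variables and permuting the factors. Let $\mathcal D(d,k)$ be the family in which each $X_i$ has at most $d$ parents and each $Z_j$ has at most $k$ children.

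**Definition 2.1.** An *entropy functional* is $F=\sum_{S\subseteq V}c_SH(S)$, with real constants $c_S$ and $c_\emptyset=0$. It *characterizes* a family $\mathcal G$ in a class of distributions if its global minimizers over the class are exactly the factor models in the class whose graph lies in $\mathcal G$.

All classes we use are closed under rescaling a variable $v$ by $t>0$, which adds $\log t\sum_{S\ni v}c_S$ to $F$. A functional with a minimum is therefore *balanced*: $\sum_{S\ni v}c_S=0$ for every $v$. Balanced functionals vanish on independent variables, so the minimum in Definition 2.1 is zero.

In this language, [1, Thm. 2.1] says that (1) characterizes $\mathcal D(1,p)$ among Gaussians. The next theorem lists all results of this kind.

**Theorem 2.1.** Let $\mathcal G$ be a family, and let $d$ and $k$ be the largest numbers of parents and of children occurring in its graphs.

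(a) If an entropy functional is non-negative on Gaussian factor models and zero on those with graph in $\mathcal G$, then it is zero on every factor model with graph in $\mathcal D(d,k)$.

(b) Some entropy functional characterizes $\mathcal G$ among Gaussians if and only if $\mathcal G=\mathcal D(d,k)$.

See Sec. A.1 for the proof. For forests, or for graphs with at most $p+m$ edges, we have $d=m$ and $k=p$. An objective minimized by all these models therefore takes the same value on every rotation of the factors.

The next proposition, proved in Sec. A.2, shows what happens without a layer of independent factors.

**Proposition 2.1.** Let $F$ be an entropy functional that is non-negative on all Gaussians.

(a) If $F$ vanishes on all Gaussians with at most one correlated pair of variables, then it vanishes on all Gaussians.

(b) If $F$ vanishes on all Gaussian models (2) with independent noise coordinates, at most one nonzero entry per row of $\Lambda$, and arbitrary $\mathrm{Cov}(Z)$, then it vanishes on all factor models.

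By (a), no entropy functional selects a proper subclass of Gaussian Markov random fields that contains every single-edge model.

## 3 An objective for several parents

Let $\pi=(B_1,\dots,B_q)$ be a partition of the factors into $q\ge2$ nonempty blocks. For a scalar $Y$, define

$$J_\pi(Y)=\sum_{T\subseteq[q]}(-1)^{|T|-1}H\big(Y\mid Z_{B_j}:j\notin T\big).$$

Up to sign, this is McGill's interaction information [4]. In a Gaussian factor model, $J_\pi(X_i)$ is positive if $X_i$ has a parent in every block and zero otherwise. For correlated factors it can be negative, and an optimizer would exploit this. We show that a fixed multiple of $TC(Z)$ always compensates, whatever the loadings and the noise level.

**Theorem 3.1.** Let $Z$ be Gaussian and $Y=\beta^\top Z+N$, where the scalar $N$ is regular and independent of $Z$. Suppose that $N$ is Gaussian or that $q\le4$. Then

$$J_\pi(Y)+K\cdot TC(Z)\ge0, \tag{3}$$

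with $K=2^{q+4}$ in the first case and an absolute constant $K$ in the second. If $TC(Z)=0$, then $J_\pi(Y)=0$ if and only if $\beta$ vanishes on some block. Any constant valid for all Gaussians is at least $\max_{j\text{ odd}}\binom{q-1}{j}/j=\Omega(2^q/q^{3/2})$.

The derivation occupies Sec. B. For Gaussians, (3) is an inequality between products of principal minors of a positive definite matrix.

Now let $1\le d<m$ and $q=d+1$. Call a collection $\Pi$ of partitions into $q$ blocks *splitting* if any $q$ factors lie in distinct blocks of some $\pi\in\Pi$. Our objective is

$$F_d=TC(X|Z)+TC(Z)+\sum_{i=1}^p\sum_{\pi\in\Pi}\big[J_\pi(X_i)+K\cdot TC(Z)\big]. \tag{4}$$

Whenever Theorem 3.1 applies, every summand is non-negative. So $F_d=0$ exactly for factor models in which no $X_i$ has parents in all blocks of some $\pi\in\Pi$. Since $\Pi$ is splitting, these are the models with at most $d$ parents per variable.

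**Theorem 3.2.** Let $1\le d<m$. In every entropy functional that characterizes $\mathcal D(d,p)$ among Gaussians, each $X_i$ occurs in at least $2^{d-1}\log_2(m-d+1)$ terms. For a suitable $\Pi$, it occurs in at most $2^{d+1}\lceil(d+1)e^{d+1}\log m\rceil+1$ terms of (4).

We prove this in Sec. C. The objective keeps the linear dependence on $p$ of linear CorEx. Parametrize $z=Wx+\epsilon$, where $\epsilon$ is Gaussian with a full covariance matrix. Apart from the constant $H(X)$, (4) depends only on $\mathrm{Cov}(\epsilon)$, $\mathrm{Cov}(Z)$, $\mathrm{Cov}(Z,X)$ and the variances of the $X_i$. Its Gaussian plug-in version on $n$ samples can be evaluated in time $O(nmp+2^d|\Pi|m^2(m+p))$.

## 4 Beyond Gaussian models

We now let either the noise or the factors in (2) range over all regular vectors.

**Theorem 4.1.** Let $1\le d<m$. In each of the following classes of distributions (2), some entropy functional characterizes $\mathcal D(d,p)$ if and only if $d$ is as stated.

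| Factors $Z$ | Noise $N$ | Values of $d$ |
|---|---|---|
| Gaussian | Gaussian | all |
| Gaussian | any regular vector | $d\le3$ |
| any regular vector | Gaussian | $d=1$ |

The proof is in Sec. A.3. Its impossibility parts use a rigidity property. On a model consisting of one variable with $d+1$ parents, every candidate objective is a positive multiple of $J_\pi$. One example with $J_\pi<0$ therefore rules out all objectives at once. The example for the last row also shows that, for $q\ge3$, inequality (3) does not follow from information inequalities valid for all distributions.

## 5 Related work

A single Bayesian network is the zero set of a non-negative entropy functional [5]. This underlies the multivariate information bottleneck [6] and later structured generative models [7], where the graph is specified in advance. The closest work to ours is [1], where the graph is unknown and each variable has one parent. Its temporal extension [8] keeps that prior.

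Hall and Johnson [9] determined the bounded ratios of principal minors of $4\times4$ positive definite matrices. Sharp bounds were obtained recently [10, 11], and [11] discusses the link with Gaussian information inequalities. For $q=2$, inequality (3) is a Shannon inequality. For Gaussians with three scalar blocks, it also follows from the bound $R_3\le1$, conjectured in [9] and proved by Sendov and Yuan [10], applied to the inverse covariance matrix. We know of no earlier version for $q\ge4$, or for $q=3$ with non-Gaussian noise. In general, an inequality that holds under independence constraints need not have a penalized form such as (3) [12].

The threshold $d=3$ uses two external results. Cheng and Geng [2] proved that the first four derivatives of entropy along the one-dimensional heat flow alternate in sign. Gu and Sellke [3] showed, by a certified computation, that the fifth can have the wrong sign. We need a quantitative form of the first result, which we derive from the formulas in [2].

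Our other tools are standard: walk expansions of Gaussian models [13], random colorings [14], and the counting argument of Kleitman and Spencer [15].

## 6 Conclusion

Among Gaussian factor structures closed under relabeling and edge deletion, linear entropy objectives select exactly the degree bounds. The one-parent characterization behind linear CorEx therefore extends to any number of parents. It extends only to three under arbitrary regular additive noise, and no further than one under arbitrary regular factors.

Our lower bounds do not cover nonlinear penalties or priors that distinguish particular variables. We have not studied the local minima or the sample complexity of (4), and the base of the exponential in Theorem 3.2 remains open between $2$ and $2e$.

## References

[1] G. Ver Steeg, H. Harutyunyan, D. Moyer, A. Galstyan. Fast structure learning with modular regularization. NeurIPS, 2019. arXiv:1706.03353.

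[2] F. Cheng, Y. Geng. Higher order derivatives in Costa's entropy power inequality. IEEE Trans. Inf. Theory, 2015. arXiv:1409.5543.

[3] Y. Gu, M. Sellke. A counterexample to the Gaussian completely monotone conjecture. arXiv:2605.11656, 2026.

[4] W. McGill. Multivariate information transmission. Psychometrika, 1954.

[5] M. Studený. *Probabilistic Conditional Independence Structures*. Springer, 2005.

[6] N. Friedman, O. Mosenzon, N. Slonim, N. Tishby. Multivariate information bottleneck. UAI, 2001.

[7] R. Zhang, M. Koyama, K. Ishiguro. Learning structured latent factors from dependent data. arXiv:2007.10623, 2020.

[8] H. Harutyunyan, D. Moyer, H. Khachatrian, G. Ver Steeg, A. Galstyan. Efficient covariance estimation from temporal data. arXiv:1905.13276, 2019.

[9] H. T. Hall, C. R. Johnson. Bounded ratios of products of principal minors of positive definite matrices. arXiv:0806.2645, 2008.

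[10] H. Sendov, M. Yuan. Two absolutely bounded determinantal ratios. arXiv:2608.04294, 2026.

[11] T. Boege, L. Bouthat. Sharp inequalities for products of principal minors of positive definite matrices. arXiv:2606.23632, 2026.

[12] T. Kaced, A. Romashchenko. Conditional information inequalities for entropic and almost entropic points. IEEE Trans. Inf. Theory, 2013.

[13] D. Malioutov, J. Johnson, A. Willsky. Walk-sums and belief propagation in Gaussian graphical models. JMLR, 2006.

[14] N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM, 1995.

[15] D. Kleitman, J. Spencer. Families of $k$-independent sets. Discrete Math., 1973.

[16] M. Costa. A new entropy power inequality. IEEE Trans. Inf. Theory, 1985.

[17] M. Ledoux, C. Nair, Y. Wang. Log-convexity of Fisher information along heat flow. ISIT, 2021.

---

# Supplementary material

## A Proofs

### A.1 Proof of Theorem 2.1

**Theorem 2.1 restated.** A functional that is non-negative on Gaussian factor models and zero on those of $\mathcal G$ is zero on all factor models of $\mathcal D(d,k)$. The families that can be characterized among Gaussians are exactly the families $\mathcal D(d,k)$.

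**Expansion over connected sets.** The functional $F$ in (a) vanishes on independent Gaussians of all variances, so it is balanced. Write $T\subseteq V$ as $A\cup B$, with $A$ observed and $B$ latent, and let $B^c$ be the set of remaining factors. For any factor model, Gaussian or not, put

$$f(T)=H(\Lambda_{AB}Z_B+N_A)-H(N_A).$$

Then

$$H(X_A,Z_{B^c})=f(T)+\sum_{i\in A}H(N_i)+\sum_{j\in B^c}H(Z_j).$$

Balance cancels the last two sums in $F$. Hence $F=\sum_T\tilde c_Tf(T)$, where $\tilde c_{A\cup B}=c_{A\cup B^c}$. Möbius inversion gives

$$F=\sum_{U\subseteq V}\gamma_U\phi_U,\qquad \phi_U=\sum_{T\subseteq U}(-1)^{|U\setminus T|}f(T),\qquad \gamma_U=\sum_{T\supseteq U}\tilde c_T. \tag{5}$$

The numbers $\gamma_U$ do not depend on the model.

If $|U|\le1$, then $\phi_U=0$. If $U$ splits into nonempty parts $U_1,U_2$ with no edge between them, then $f(T)=f(T\cap U_1)+f(T\cap U_2)$ for $T\subseteq U$, and again $\phi_U=0$. So only connected sets with at least two vertices contribute to (5).

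For standard Gaussian $Z,N$ and small $\Lambda$,

$$f(T)=\tfrac12\log\det(I+\Lambda_{AB}\Lambda_{AB}^\top)=\sum_{r\ge1}\frac{(-1)^{r-1}}{2r}\operatorname{tr}(\Lambda_{AB}\Lambda_{AB}^\top)^r.$$

The trace sums the products of loadings along closed walks of length $2r$ in $T$ that start at an observed vertex. By inclusion–exclusion, $\phi_U$ is the same absolutely convergent sum restricted to walks with vertex set exactly $U$. Walks of equal length have coefficients of equal sign, so walks giving the same monomial never cancel.

**Proof of (a).** We prove the following claim by induction on $|U|$:

$$\gamma_U=0\ \text{ whenever } |U|\ge2 \text{ and } U \text{ is the vertex set of a tree } \tau\in\mathcal D(d,k). \tag{6}$$

This suffices, because every connected set in a graph of $\mathcal D(d,k)$ has such a spanning tree. By the induction hypothesis, $F=\gamma_U\phi_U$ on models whose edges all lie in $\tau$.

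Suppose first that $\tau$ is a star. Then $\tau\in\mathcal G$, by the definition of $d,k$ and the closure properties of a family. So $\gamma_U\phi_U=0$ for all loadings on $\tau$. The series for $\phi_U$ contains the product of all squared loadings, from walks that traverse each edge twice. Hence $\gamma_U=0$.

Otherwise $\tau$ contains a path $v_0v_1v_2v_3$. Its endpoints lie on opposite sides and are not adjacent in $\tau$, so we may add the edge $e=v_0v_3$. Put loading $t$ on the three path edges, $\varepsilon$ on $e$, and $w$ on the other $|U|-4$ edges of $\tau$. The resulting function $F(t,\varepsilon,w)$ is analytic near zero and has three properties.

1. $F(0,\varepsilon,w)=0$. Removing the path edges and adding $e$ increases no degree and leaves $U$ disconnected, so the induction hypothesis covers every term of (5).

2. $F(t,0,w)=\gamma_U\phi_U=O(t^6)$. A closed walk covering a tree uses each edge at least twice.

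3. $\partial_\varepsilon F(t,0,w)=\gamma_U\kappa(w)t^3+O(t^5)$ for a nonzero power series $\kappa$. To see this, take a closed walk that uses $e$ exactly once. Deleting $e$ leaves a walk in $\tau$ between $v_0$ and $v_3$ with the same vertex set $U'$. It uses each path edge an odd number of times. Since $U'$ spans a subtree of $\tau$, we have $\gamma_{U'}=0$ unless $U'=U$. Walks that go once around the 4-cycle and twice along every other edge give $\kappa$ a nonzero coefficient at $w^{2(|U|-4)}$.

Fix a small $w$ with $\kappa(w)\ne0$, and let $t\downarrow0$. Property 1 gives $\partial_\varepsilon^2F=O(t)$ uniformly for small $\varepsilon$. Therefore

$$F=\gamma_U\kappa(w)\,\varepsilon t^3+O\big(t^6+|\varepsilon|t^5+\varepsilon^2t\big).$$

Taking $\varepsilon=\pm t^{5/2}$ gives $F=\pm\gamma_U\kappa(w)t^{11/2}+O(t^6)$. Both values are non-negative, so $\gamma_U=0$. This proves (6).

**Proof of (b).** Necessity follows from (a), since $\mathcal G\subseteq\mathcal D(d,k)$. We turn to sufficiency. If no edges are allowed, use the total correlation of all variables. Otherwise start from (4) if $d<m$, and from $TC(X|Z)+TC(Z)$ if $d=m$. This enforces the bound on parents.

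To bound the children when $k<p$, define for each factor $j$ and each set $A$ of $k+1$ observed variables

$$J^*_{j,A}=\sum_{T\subseteq A}(-1)^{|T|-1}I(Z_j;X_T\mid Z_{-j}),$$

where $Z_{-j}$ denotes the other factors. Let $\Psi=\mathrm{Cov}(N_A)$ and $\beta_i=\Lambda_{ij}\sqrt{\mathrm{Var}(Z_j|Z_{-j})}$. Introduce $Z'\sim\mathcal N(0,\Psi^{-1})$ and $Y'=\beta^\top Z'+G$. Then

$$I(Z_j;X_T\mid Z_{-j})=\tfrac12\log\big(1+\beta_T^\top(\Psi_{TT})^{-1}\beta_T\big)=H(Y'\mid Z'_{A\setminus T})-H(G).$$

So $J^*_{j,A}=J_\pi(Y')$ for the partition $\pi$ of $Z'$ into singletons. Moreover,

$$TC(Z')=H(N_A)-\sum_{i\in A}H(N_i|N_{A\setminus i})\le\sum_{i\in A}I(N_i;N_{A\setminus i})\le(k+1)\,TC(X|Z).$$

By Theorem 3.1, $J^*_{j,A}+(k+1)2^{k+5}TC(X|Z)\ge0$. On a factor model, equality holds exactly when some member of $A$ is not a child of $Z_j$. Adding these terms for all $j$ and $A$ gives a functional that characterizes $\mathcal D(d,k)$. ∎

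### A.2 Proof of Proposition 2.1

**Proposition 2.1 restated.** Let $F\ge0$ on Gaussians. If it vanishes on single-pair models, it vanishes on all Gaussians. If it vanishes on one-parent models with correlated factors, it vanishes on all factor models.

(a) Since $F$ is balanced, we may rescale so that the precision matrix is $I-A$, where $A$ has zero diagonal. By Jacobi's identity for complementary minors, $F$ is a linear combination of the functions $-\frac12\log\det(I-A_{TT})$. For small $A$, these equal $\sum_r\operatorname{tr}(A_{TT}^r)/(2r)$.

As in (5), we obtain $F=\sum_{|U|\ge2}\gamma_U\phi_U$, where $\phi_U$ expands over closed walks with vertex set $U$. The hypothesis gives $\gamma_U=0$ for $|U|=2$. Suppose that $U$ is a minimal set in this sum with $\gamma_U\ne0$, so that $|U|\ge3$. Support $A$ on a cycle through $U$ with weights $\pm t,t,\dots,t$. Then $F=\pm\gamma_Ut^{|U|}+O(t^{|U|+1})$, which contradicts non-negativity.

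(b) Fix $i$ and make the other observed variables independent of everything. By balance, $F$ restricts to an entropy functional of $(X_i,Z)$, and this functional satisfies the hypothesis of (a). So $F$ vanishes on all Gaussian factor models whose graph is a star centered at an observed variable. It vanishes on stars centered at a factor by assumption. Now apply Theorem 2.1(a) to the family of single stars, for which $d=m$ and $k=p$. ∎

### A.3 Proof of Theorem 4.1

**Theorem 4.1 restated.** For $1\le d<m$, the family $\mathcal D(d,p)$ can always be characterized among Gaussians. With regular noise this is possible exactly for $d\le3$, and with regular factors exactly for $d=1$.

**Existence.** Objective (4) handles the first two rows. For the third we use (1), which is non-negative and vanishes on one-parent factor models.

Conversely, suppose that (1) vanishes. Then we have a factor model, and for almost every $x$ the law of $Z$ given $X_i=x$ is a product measure. We may assume $N_i\sim\mathcal N(0,\sigma^2)$. The density of this conditional law with respect to the product law of $Z$ is proportional to $\exp(-(x-\sum_j\Lambda_{ij}z_j)^2/2\sigma^2)$. So the square in the exponent is almost surely a sum of functions of single coordinates.

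Take its mixed difference in coordinates $j\ne l$, using an independent copy $\tilde Z$. This gives $\Lambda_{ij}\Lambda_{il}(Z_j-\tilde Z_j)(Z_l-\tilde Z_l)=0$ almost surely. Hence $\Lambda_{ij}\Lambda_{il}=0$.

**Reduction to one example.** Suppose that $F$ characterizes $\mathcal D(d,p)$ in one of the two larger classes. It then does so among Gaussians, so (6) holds.

Let $q=d+1$. Consider factor models whose only edges join $X_1$ to $Z_1,\dots,Z_q$, and let $U$ be the set of these $q+1$ variables. By (5) and (6), on all such models

$$F=\gamma_U\phi_U=cJ,\qquad J=\sum_{T\subseteq[q]}(-1)^{|T|-1}H\Big(N_1+\sum_{j\in T}\Lambda_{1j}Z_j\Big),$$

where $c=(-1)^{q-1}\gamma_U$. Both $F$ and $J$ are positive on the Gaussian ones, so $c>0$. It remains to find such a model in the class with $J<0$.

An example for $q$ yields one for $q+1$. Add a standard Gaussian parent with loading $\sqrt b$, and let $b\to\infty$. For any $W$ of finite variance,

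$$0\le H(W+\sqrt b\,G)-H(\sqrt b\,G)\le\tfrac12\log(1+\mathrm{Var}(W)/b)\to0.$$

The alternating sum of the new terms therefore tends to zero, and $J$ stays negative for large $b$. So we only need $q=5$ for the second row and $q=3$ for the third.

**Gaussian factors, $q=5$.** Gu and Sellke [3, Thm. 1 and Prop. 1] give a finitely supported $\xi$ and $t_0>0$ such that $h(t)=H(\xi+\sqrt t\,G)$ satisfies $h^{(5)}(t_0)<0$. (Their function $H_\mu(t)$ is $-h(2t)$.) Take $N_1=\xi+\sqrt{t_0}\,G$, standard Gaussian factors, and five loadings equal to $\sqrt a$. Then $J=a^5h^{(5)}(t_0)+o(a^5)$, which is negative for small $a>0$.

**Gaussian noise, $q=3$.** For $j=1,2,3$, let $\xi_j$ be independent and uniform on $\{0,j\}$. Each sum of two takes four equally likely values. The sum of all three has exactly one coincidence, $1+2=3$, so its Shannon entropy is $\frac{11}4\log2$.

Take unit loadings, $Z_j=\xi_j+\eta^2G_j$ and $N_1=\eta G_0$, with independent standard Gaussians $G_j$. As $\eta\to0$, the difference $H(N_1+\sum_{j\in T}Z_j)-H(N_1)$ tends to the Shannon entropy of $\sum_{j\in T}\xi_j$. Hence $J\to(3-6+\frac{11}4)\log2<0$. ∎

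## B Complete derivation of the inequality

This section proves Theorem 3.1. Put

$$g(t)=H(N+\sqrt t\,G),\qquad g_r=(-1)^{r-1}g^{(r)}.$$

The function $g$ is smooth for $t>0$. It is continuous at zero: we have $g(t)\ge g(0)$, and lower semicontinuity of relative entropy to a Gaussian gives $\limsup_{t\downarrow0}g(t)\le g(0)$. For a non-negative vector $b$, write $b_T=\sum_{j\in T}b_j$, and let $|b|$ be the sum of all its coordinates.

### B.1 Estimates along the heat flow

**Lemma B.1.** Suppose that $N$ is Gaussian and $q\ge2$, or that $N$ is regular and $2\le q\le4$.

(i) For $t>0$, we have $g_1,\dots,g_q>0$, $tg_1\le\frac12$ and $t^2g_2\le1$.

(ii) For all $b_1,\dots,b_{q-2}\ge0$, the function $\psi(u)=\sum_{T\subseteq[q-2]}(-1)^{|T|}g'(u+b_T)$ satisfies $\psi\ge0$ and $\psi^2\le-M\psi'$ for $u>0$. Here $M=\frac12$ in the Gaussian case, and $M$ is an absolute constant otherwise.

*Proof for Gaussian noise.* Here $g'(t)=1/(2(\sigma^2+t))$, which gives (i). Let $c=\sigma^2+u$ and $P(x)=\prod_j(1-e^{-b_jx})$. Then $\psi(u)=\frac12\int_0^\infty e^{-cx}P(x)\,dx\ge0$. The function $P$ is nondecreasing with values in $[0,1]$, so $P(x)P(y)\le P(x+y)$. Therefore

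$$\psi(u)^2\le\tfrac14\int_0^\infty\!\!\int_0^\infty e^{-c(x+y)}P(x+y)\,dx\,dy=\tfrac14\int_0^\infty xe^{-cx}P(x)\,dx=-\tfrac12\psi'(u).$$

*Proof for regular noise.* Let $\rho$ be the density of $Y_t=N+\sqrt t\,G$, and let $s_r=(\rho^{(r)}/\rho)(Y_t)$. We use the following facts from Cheng and Geng [2, Lemma 1, Eq. (12), Thms. 1–2, Prop. 2]. All moments of the $s_r$ are finite, the boundary terms in the integrations by parts below vanish, and

$$2g_1=\mathbb Es_1^2,\qquad 2g_2=\mathbb E(s_2-s_1^2)^2=\mathbb Es_2^2-\tfrac13\mathbb Es_1^4,$$

$$2g_3=\mathbb E\big(s_3-s_1s_2+\tfrac13s_1^3\big)^2+\tfrac1{45}\mathbb Es_1^6,$$

$$\begin{aligned}2g_4\ge{}&\mathbb E\big(s_4-\tfrac65s_1s_3-\tfrac7{10}s_2^2+\tfrac85s_1^2s_2-\tfrac12s_1^4\big)^2\\&+\mathbb E\big(\tfrac25s_1s_3-\tfrac13s_1^2s_2+\tfrac9{100}s_1^4\big)^2+\tfrac1{300}\mathbb Es_2^4+\tfrac{13}{70000}\mathbb Es_1^8.\end{aligned}$$

The last inequality is their identity with two non-negative terms dropped.

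We have $s_1=-\mathbb E[G|Y_t]/\sqrt t$ and $s_2=\mathbb E[G^2-1|Y_t]/t$. Jensen's inequality gives $tg_1\le\frac12$ and $t^2g_2\le1$. Also $g_1>0$, since $\rho$ is not constant. Writing $\lesssim$ for inequality up to an absolute constant, we next show that

$$g_1\le g_2^{1/2}\le g_3^{1/3}\lesssim g_4^{1/4}. \tag{7}$$

First, $\mathbb Es_2=0$, so $2g_1=-\mathbb E(s_2-s_1^2)\le\sqrt{2g_2}$. This is Costa's inequality [16].

Second, $\int(\rho'\rho''/\rho)'=0$ gives $\mathbb E[s_2^2+s_1s_3-s_1^2s_2]=0$. Hence

$$\mathbb E\big[s_1(s_3-s_1s_2+\tfrac13s_1^3)\big]=-2g_2.$$

Cauchy–Schwarz yields $g_2^2\le g_1g_3$, the log-convexity theorem of [17]. Together with the first step, this gives $g_2^{3/2}\le g_3$.

Third, the last two terms in the bound for $g_4$ give $\|s_1\|_8\lesssim g_4^{1/8}$ and $\|s_2\|_4\lesssim g_4^{1/4}$. So $s_1^4$, $s_2^2$ and $s_1^2s_2$ have $L^2$ norm $\lesssim g_4^{1/2}$. The second square then gives the same bound for $s_1s_3$, and the first square gives it for $s_4$. From $\int(\rho''\rho'''/\rho)'=0$ we obtain

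$$\mathbb Es_3^2=\mathbb E[s_2(s_1s_3-s_4)]\lesssim g_4^{3/4}.$$

Hölder's inequality gives the same bound for $\mathbb Es_1^2s_2^2$ and $\mathbb Es_1^6$. Hence $g_3\lesssim g_4^{3/4}$. This proves (7), and with it (i).

For $q=2$, part (ii) follows from $g_1^2\le g_2$. For $q=3,4$, let $Q=\prod_j[0,b_j]$. Then

$$\psi(u)=\int_Qg_{q-1}(u+|x|)\,dx\ge0,\qquad-\psi'(u)=\int_Qg_q(u+|x|)\,dx.$$

By symmetry of the double integral for $\psi^2$,

$$\psi(u)^2\le2\int_Qg_{q-1}(u+|x|)\,R(|x|)\,dx,\qquad R(y)=\int_{x'\ge0,\ |x'|\ge y}g_{q-1}(u+|x'|)\,dx'.$$

For $q=3$, we have $R(y)\le g_1(u+y)$. For $q=4$, integration by parts gives

$$R(y)=\int_y^\infty z\,g_3(u+z)\,dz\le y\,g_2(u+y)+g_1(u+y)\le2\sqrt{g_2(u+y)},$$

where we used $y^2g_2(u+y)\le1$. In both cases (7) gives $g_{q-1}(u+y)R(y)\lesssim g_q(u+y)$, which proves (ii). ∎

### B.2 Proof of Theorem 3.1

An invertible linear map applied to one block changes neither $J=J_\pi(Y)$ nor

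$$D=\sum_jH(Z_{B_j})-H(Z).$$

Since $D\le TC(Z)$, it suffices to prove $J\ge-KD$ when each block has identity covariance. Write $C=\mathrm{Cov}(Z)=I+E$, where $E$ has zero diagonal blocks. Matrices and $\beta$ are now indexed by blocks. Put $\delta=\|E\|_F$ and $a_j=\|\beta_j\|^2$. As $\operatorname{tr}E=0$, summing over the eigenvalues $\lambda$ of $C$ gives

$$D=\tfrac12\sum_\lambda(\lambda-1-\log\lambda)\ge\tfrac16\min(\delta^2,\tfrac14). \tag{8}$$

Here we used $x-\log(1+x)\ge\frac13\min(x^2,\frac14)$ for $x>-1$.

Given the blocks outside $T$, the blocks in $T$ have covariance

$$\Gamma_T=\big((C^{-1})_{TT}\big)^{-1}=I+E_{TT}-E_{TT^c}(C_{T^cT^c})^{-1}E_{T^cT}.$$

Therefore $J=\sum_T(-1)^{|T|-1}g(v_T)$, where

$$v_T=\beta_T^\top\Gamma_T\beta_T\in[\lambda_{\min}a_T,\ \lambda_{\max}a_T].$$

For $E=0$, this becomes

$$J_0=\sum_T(-1)^{|T|-1}g(a_T)=\int_{\prod_j[0,a_j]}g_q(|x|)\,dx.$$

The integral formula is valid up to the origin by continuity of $g$ and monotone convergence. Thus $J_0\ge0$, with equality exactly when some $a_j=0$. This proves the statement about $TC(Z)=0$.

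We now compare $J$ with $J_0$. Sets with $a_T=0$ contribute equally to both and are omitted.

**Strong correlations, $\delta>\frac12$.** By (8), $D\ge\frac1{24}$. Every eigenvalue satisfies

$$|\log\lambda|\le1+(\lambda-1-\log\lambda)\le1+2D\le26D.$$

Since $0<tg'(t)\le\frac12$, we get $|g(v_T)-g(a_T)|\le13D$. Hence $J\ge-13\cdot2^qD$.

**Weak correlations, $\delta\le\frac12$.** In operator norm, $\|(C_{T^cT^c})^{-1}\|\le2$ and $\|E_{T^cT}\|^2\le\delta^2/2$. So

$$|v_T-a_T|\le\delta a_T,\qquad|v_T-a_T-\beta_T^\top E_{TT}\beta_T|\le\delta^2a_T.$$

Taylor's theorem and Lemma B.1(i) give

$$|g(v_T)-g(a_T)-g'(a_T)\beta_T^\top E_{TT}\beta_T|\le\tfrac12\delta^2+2\delta^2.$$

Summing over $T$ yields

$$J\ge J_0-L-\tfrac52\,2^q\delta^2,\qquad L=\sum_{j\ne l,\ a_ja_l>0}\beta_j^\top E_{jl}\beta_l\;\psi_{jl}(a_j+a_l).$$

Here $\psi_{jl}$ is the function of Lemma B.1(ii) built from the numbers $a_r$ with $r\ne j,l$.

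The term $L$ is linear in $E$, so $D$ alone cannot absorb it, and we use $J_0$ as well. Since $\psi_{jl}$ is non-negative and nonincreasing,

$$J_0=\int_0^{a_j}\!\!\int_0^{a_l}-\psi_{jl}'(x+y)\,dy\,dx\ge\frac{a_ja_l}{M}\,\psi_{jl}(a_j+a_l)^2.$$

It follows that

$$|L|\le\sqrt{MJ_0}\sum_{j\ne l}\|E_{jl}\|_F\le q\delta\sqrt{MJ_0}\le J_0+\tfrac14Mq^2\delta^2.$$

By (8), $\delta^2\le6D$, so $J\ge-(15\cdot2^q+\frac32Mq^2)D$.

This constant covers both cases. For $M=\frac12$ it is at most $2^{q+4}$, and for $q\le4$ it is absolute. This proves (3).

**Size of the constant.** We use nearly singular matrices, as in [9]. Fix an odd $j\le q-1$ and let $r=q-j$. Choose $q+1$ vectors in $\mathbb R^r$, any $r$ of which are independent. Let $(Y,Z_1,\dots,Z_q)$ be Gaussian, with covariance equal to their Gram matrix plus $e^{-2\ell}I$.

As $\ell\to\infty$, any $n$ of these variables have entropy $-\max(n-r,0)\,\ell+O(1)$. For singleton blocks, this gives $TC(Z)=j\ell+O(1)$ and

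$$J=\ell\sum_{|T|\le j}(-1)^{|T|}+O(1)=-\binom{q-1}{j}\ell+O(1).$$

Hence $K\ge\binom{q-1}{j}/j$. ∎

## C Bounds on the number of entropy terms

This section proves Theorem 3.2. Let $q=d+1$.

**Lower bound.** Fix $X_i$ and a set $B$ of $q$ factors, and let $U=\{X_i\}\cup B$. Balance gives $\gamma_{\{X_i\}}=0$. By (6), $\gamma_{\{X_i\}\cup B'}=0$ for every nonempty $B'\subsetneq B$. On the other hand $\gamma_U\ne0$, since otherwise $F$ would vanish on a star with $d+1$ parents. For every $B'\subseteq B$, inclusion–exclusion now gives

$$\sum_{T\ni X_i,\ T\cap B=B'}\tilde c_T=\sum_{B'\subseteq B''\subseteq B}(-1)^{|B''\setminus B'|}\gamma_{\{X_i\}\cup B''}=\pm\gamma_U\ne0.$$

The sets $T\ni X_i$ with $\tilde c_T\ne0$ correspond to the terms of $F$ containing $X_i$. We have shown that they realize every intersection pattern on every set of $q$ factors.

Fix $d-1$ factors and one of the $2^{d-1}$ patterns on them. The sets with this pattern must separate every two of the remaining $m-d+1$ factors, so there are at least $\log_2(m-d+1)$ of them. Summing over the patterns proves the lower bound.

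**Upper bound.** A uniformly random coloring of the factors with $q$ colors gives distinct colors to a fixed set of $q$ factors with probability $q!/q^q\ge e^{-q}$. Take $\lceil qe^q\log m\rceil$ independent colorings. The probability that some set of $q$ factors never receives distinct colors is at most $\binom mq m^{-q}<1$.

Choose a successful outcome and discard the colorings that miss a color. This leaves a splitting collection $\Pi$. In (4), $X_i$ occurs only in $H(X,Z)$ and in terms $H(X_i,Z_S)$, where $S$ is a union of blocks of some $\pi\in\Pi$. There are at most $2^q|\Pi|+1$ such terms. ∎
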